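\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SM}{\mathrm{Softmax}}

\title{Same Length or Same Trigger: A Short Proof of the\\
Shortcut--Induction Transition in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer transformer trained on a copying task may retrieve its answer
by content (an induction head) or by position (a shortcut). Kawata et al.\
showed that the choice depends on the max-sum ratio $R$ of the training
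lengths, with a threshold of order $1/K$ for $K$ trigger tokens. We give a
short, self-contained proof of their theorem that treats infinite and finite
samples together. Up to a shift that the softmax ignores, the trained value
matrix counts tokens. The attention scores then reduce to averages of a few
indicators, and the transition comes from comparing the chance that a training
sequence has the test length with the chance that it has the test trigger. The
only external result used is the scalar Hoeffding inequality. The argument also
gives the explicit thresholds $1/(7K)$ and $3/(2K)$, needs fewer samples, and
locates the transition at $(1+o(1))/K$ when $K$ and the training lengths grow.
\end{abstract}

\section{Introduction}

An \emph{induction head} completes a context $[A,B,\dots,A]$ by finding the
earlier $A$ and copying its successor \cite{elhage,olsson}. When the training
sequences are regular enough, attention can find the same token from its
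position alone. Both rules fit the training data, but only the first survives a
change in layout. Kawata, Song, Bietti, Nishikawa, Suzuki, Vaiter and Wu
\cite{kawata} determined which rule a single-layer transformer learns after one
gradient step on each of its two matrices. They proved that out-of-distribution
(OOD) generalization holds when the training lengths are diverse, as measured
by a \emph{max-sum ratio}, and fails when they are concentrated.

\paragraph{Motivation.}
The proof in \cite[Appendices B and C]{kawata} consists of ten lemmas and two
corollaries. It tabulates the value matrix in twelve cases, and obtains the
key-query matrix from block second-moment matrices for five kinds of position
pairs. Finite samples require a further argument, which stratifies the data by
length and label and applies matrix concentration. The threshold that emerges
is much simpler than these computations, which suggests a question.
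\begin{center}
\emph{Can the transition be read off from the gradient of a single training
sequence?}
\end{center}

\subsection{Our Contributions}

\paragraph{A Short Proof.}
We prove both forms of the transition theorem \cite[Theorems 5 and 6]{kawata}
for the same model, algorithm and learning rates, with no added assumption. The
proof has three short lemmas and one inequality for each side of the
transition. Three observations replace the computations above.
\begin{itemize}[leftmargin=1em]
\item \textbf{The value matrix counts tokens.} Adding the same vector to all of
its rows does not change the model. After one such shift, the population row of
each possible output is exactly a multiple of a token counter.
\item \textbf{Each sequence contributes one outer product.} We simplify the
key-query gradient before averaging it, so no second moments have to be
computed.
\item \textbf{Entrywise errors suffice.} An embedding has at most three nonzero
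entries. Scalar concentration is therefore enough, and the population case is
the case of zero sampling error.
\end{itemize}

\paragraph{Further Findings.}
The same proof gives explicit thresholds, and these become asymptotically sharp
when the number of triggers and the training lengths grow. It lowers both
sample requirements by at least a factor of the vocabulary size, up to
logarithms. In the shortcut regime it shows failure on almost all test
sequences of a given layout, where \cite{kawata} constructs a special sequence.

\subsection{Related Works}
The closest work is \cite{kawata}, which contains the only earlier proof that
we know of. The model, the max-sum ratio and the theorem are due to its
authors. So are the reading of the key-query matrix as a positional part plus
an induction part, and the idea of testing at the most heavily weighted
training length. The task and the stagewise analysis go back to Bietti et al.\
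\cite{bietti}, whose Lemmas 1 and 4 contain the two gradient formulas that we
rederive below. Shift invariance of the softmax is standard, as is the kernel
view of a gradient step as a sum of similarities to training examples. In other
settings, the emergence of induction heads is analyzed in \cite{nichani,musat},
leading terms of early gradients in \cite{im}, and a transition between
positional and semantic attention in \cite{cui}. We use no result of these
papers.

\section{Problem Setting}

The setting is that of \cite{kawata}. We write $K$ for their $N_{\mathrm{trg}}$.

\paragraph{Notations.}
Let $[N]=\{1,\dots,N\}$, and let $\ind(\cdot)$ be an indicator. The largest
absolute entry of a vector or matrix is $\|\cdot\|_\infty$, and $O_\infty(x)$
is a matrix whose entries are all $O(x)$. Asymptotic notation refers to
$N\to\infty$ and is uniform over sequences and positions. All statements are
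for sufficiently large $N$.

\subsection{Data Generating Process}
The vocabulary $[N]$ consists of the \emph{triggers} $[K]$ and $n=N-K$
\emph{ordinary} tokens.

\begin{defi}[Data Distribution]\label{def:data}
A \emph{layout} is a pair of integers $\ell_1,\ell_2\ge0$ with
$T=\ell_1+\ell_2+3\le L-1$. An input with this layout is
\[
z_{1:T}=(\underbrace{z_1,\dots,z_{\ell_1}}_{\ell_1\text{ irrelevant tokens}},
\ w,\ o,\
\underbrace{z_{\ell_1+3},\dots,z_{T-1}}_{\ell_2\text{ irrelevant tokens}},\ w),
\]
and its label is $o$. Here $w$ is a uniform trigger, while $o$ and the
irrelevant tokens are uniform ordinary tokens, all independent. Training inputs
are i.i.d.\ with layout $(\ell,\ell)$, where $\ell$ is drawn with probability
$q_\ell$.
\end{defi}

From now on $T=2\ell+3$ is the length of a training input, $T_{\min}$ and
$T_{\max}$ are its extreme possible values, and $\mu=\E[1/T]$. We keep the
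standing assumptions of \cite[Appendix A]{kawata}, except that we do not need
their condition $K=o(N^{1/3})$.

\begin{assumption}\label{ass}
$L\le N^{O(1)}$, $T_{\max}=o(N/K^2)$, and $\ell\ge4$ almost surely in training.
\end{assumption}

\paragraph{OOD Generalization.}
A model \emph{generalizes OOD} if the label is its unique most probable
prediction on every input of every layout. It \emph{fails} on an input if some
token is strictly more probable than the label.

\subsection{Gradient-based Training of the Transformer}

\paragraph{Architecture and Embedding.}
Let $p_t\in\R^L$ and $e_k\in\R^N$ be the standard basis vectors. Position $t$
is embedded as the column vector $x_t=(p_t,e_{z_t},e_{z_{t-1}})\in\R^{L+2N}$,
with $e_{z_0}=0$. The attention scores, attention weights and output logits are
\[
s_t=x_t^\top W_{KQ}\,x_T,\qquad \alpha=\SM(s_1,\dots,s_T),\qquad
f=W_V\sum_{t=1}^T\alpha_tx_t\in\R^N .
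\]
The prediction is $\hat y=\SM(f)$, and the loss is
$\mathcal L(W_{KQ},W_V)=-\log\hat y_o$.

\paragraph{Learning Algorithm.}
Both matrices start at zero, and each receives one gradient step:
\begin{equation}\label{eq:alg}
W_V(1)=-\eta_V\,\hat\E_V\big[\nabla_{W_V}\mathcal L(0,0)\big],\qquad
W_{KQ}(1)=-\eta_{KQ}\,\hat\E_{KQ}\big[\nabla_{W_{KQ}}\mathcal L(0,W_V(1))\big].
\end{equation}
Here $\eta_V,\eta_{KQ}>0$, and $\hat\E_V,\hat\E_{KQ}$ are averages over batches
of $M_V$ and $M_{KQ}$ training inputs. For the population loss, both averages
equal $\E$ and we put $M_V=M_{KQ}=\infty$.

\section{Main Result: The Transition with Explicit Thresholds}

\subsection{Shortcut vs.\ Induction}

\begin{defi}[\cite{kawata}]
The \emph{max-sum ratio} is
$R=\max_\ell(q_\ell/\ell)\big/\sum_\ell(q_\ell/\ell)$.
\end{defi}

\paragraph{Learning under Population Loss.}
The first result gives \cite[Theorem 5]{kawata} with $\epsilon_1=1/(7K)$ and
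$\epsilon_2=3/(2K)$.

\begin{theo}[Infinite Sample Setting]\label{thm:inf}
Under Assumption~\ref{ass}, run \eqref{eq:alg} on the population loss with
$\eta_V\lesssim1$ and $\eta_V\eta_{KQ}\gtrsim N^3K^{-3}\log N$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $R<1/(7K)$, the trained model generalizes OOD.
\item If $R>3/(2K)$, there is a layout with $1\le\ell_1<\ell_2$ such that the
trained model fails on a $1-o(1)$ fraction of its inputs.
\end{enumerate}
\end{theo}

\paragraph{Learning under Empirical Loss.}
The same thresholds hold with finitely many samples.

\begin{theo}[Finite Sample Setting]\label{thm:fin}
Keep the assumption and learning rates of Theorem~\ref{thm:inf}, and let
\[
M_V=\omega\big(N^2K^2\mu^{-4}\log N\big),\qquad
M_{KQ}=\omega\big(K^2\mu^{-2}\log N\big).
\]
For any fixed $C>0$, both assertions of Theorem~\ref{thm:inf} hold with
probability at least $1-N^{-C}$.
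\end{theo}

\begin{rema}
Theorem~\ref{thm:fin} contains \cite[Theorem 6]{kawata}.
Assumption~\ref{ass} gives $K/\mu=o(N/K)$, so it suffices to have
$M_V\gtrsim N^4K^{-2}\mu^{-2}\log N$ and $M_{KQ}\gtrsim N^2K^{-2}\log N$. Up to
polylogarithmic factors, the sizes required there are
$N^5K^{-2}Q^2(\sum_\ell q_\ell/\ell)^{-2}$ and $N^3K^{-2}Q^2$, where
$Q=\sum_\ell\sqrt{q_\ell}$. These are larger, since $Q\ge1$ and
$\sum_\ell q_\ell/\ell\le3\mu$.
\end{rema}

\subsection{Mechanism of the Transition}

We first describe the argument informally. A training input adds to $W_{KQ}$
approximately a fixed multiple of
\[
\tfrac1T\,(x_{\ell+2}+x_{\ell+3}-2\bar x)\,x_T^\top,
\qquad\text{where }\bar x=\tfrac1T\textstyle\sum_{j=1}^Tx_j .
\]
The factor $1/T$ reweights the lengths, so we define a probability distribution
$\pi$ and its largest atom $\rho$ by
\[
\pi_\ell=\frac{q_\ell}{\mu\,(2\ell+3)},\qquad \rho=\max_\ell\pi_\ell .
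\]
Fix a test input. Let $I$ indicate that the training input has the same length,
and let $J$ indicate that it has the same trigger. The test query activates the
outer product with strength $I+J$. Its left factor points to the middle of the
test input when $I=1$, and to the correct answer when $J=1$. The advantage of
the middle over the answer is thus roughly
\[
(I+J)(I-J)=I-J .
\]
At the worst test length, this has mean $\rho-1/K$ under $\pi$. The next
proposition makes the comparison precise and implies both theorems.

\begin{prop}\label{prop}
Fix $\delta>0$. The following hold in the setting of Theorem~\ref{thm:inf},
and with probability at least $1-N^{-C}$ in the setting of
Theorem~\ref{thm:fin}.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $(K+2)\rho\le1-4/T_{\min}-\delta$, the conclusion of
Theorem~\ref{thm:inf}(a) holds.
\item If $K\rho\ge1+\delta$, the conclusion of Theorem~\ref{thm:inf}(b) holds.
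\end{enumerate}
\end{prop}

Since $2\ell/T=1-3/T$ lies between $\theta=1-3/T_{\min}$ and $1$, we have
\begin{equation}\label{eq:rho}
\theta R\le\rho\le R/\theta .
\end{equation}
In particular, if $K\to\infty$ and $T_{\min}\to\infty$, the transition is
sharp: for every fixed $\delta>0$, the model generalizes OOD when
$R\le(1-\delta)/K$, and does not when $R\ge(1+\delta)/K$.

\section{Conclusion}

The transition found in \cite{kawata} comes down to whether some reweighted
training length is more likely than a given trigger. Simplifying each gradient
before averaging exposes this comparison, for both finite and infinite samples.
Our argument does not determine the exact boundary when $K$ or $T_{\min}$ stays
bounded, and we do not claim that the sample sizes are optimal. Like the
original proof, it concerns one gradient step per matrix. The complete proof is
in Appendices~\ref{app:pre} and~\ref{app:main}.

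\appendix

\section{Preliminaries}\label{app:pre}

Assumption~\ref{ass} gives $N\mu/K^2\to\infty$. In particular $n\ge N/2$ and
$\mu\ge1/n$. In both theorems, all errors are measured by
\begin{equation}\label{eq:eps}
\eps:=\frac KN+\frac N\mu\sqrt{\frac{\log N}{M_V}}
+\sqrt{\frac{\log N}{M_{KQ}}}=o(\mu/K).
\end{equation}
Since $\|x_t\|_1\le3$, an entrywise error in a weight matrix causes an error of
the same order when the matrix is applied to embeddings or their convex
combinations. We use this without further mention.

For a training input and weights $g\in\R^T$, define
\begin{equation}\label{eq:G}
G(g)=\frac1T\sum_{j=1}^Tg_j\,(x_j-\bar x)\,x_T^\top,
\qquad\text{so that}\qquad
\|G(g)-G(g')\|_\infty\le\frac1T\sum_{j=1}^T|g_j-g_j'| .
\end{equation}
Let $b_k=(0,e_k,e_k)$, and let
$c_j=\langle b_o,x_j\rangle=\ind(z_j=o)+\ind(z_{j-1}=o)$.

Hoeffding's inequality \cite{hoeffding} states that an average of $M$ i.i.d.\
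variables in $[-2,2]$ deviates from its mean by more than $u$ with probability
at most $2e^{-Mu^2/8}$. The matrices $e_o\bar x^\top$ and $G(c)$ are functions
of one training input, and they have $N^{O(1)}$ entries, all in $[-2,2]$. By a
union bound, with probability at least $1-N^{-C}$,
\begin{equation}\label{eq:conc}
\hat\E_V[e_o\bar x^\top]=\E[e_o\bar x^\top]+O_\infty(\eps\mu/N),\qquad
\hat\E_{KQ}[G(c)]=\E[G(c)]+O_\infty(\eps).
\end{equation}
For the population loss, \eqref{eq:conc} holds trivially. We assume
\eqref{eq:conc} from now on, and use nothing else about the samples.

\section{Infinite and Finite Sample Analysis}\label{app:main}

\subsection{Value Matrix}

Adding the same vector to every row of $W_V$ shifts all logits equally, for
every input and every $W_{KQ}$. Such a \emph{row shift} therefore changes
neither the predictions nor the second step of \eqref{eq:alg}.

\begin{lemm}\label{lem:V}
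Let $\gamma=\eta_V\mu/n$. After a row shift,
$W_V(1)=\gamma\,(V+O_\infty(\eps))$, where row $k$ of $V$ equals $b_k^\top$ if
$k$ is ordinary, and has entries in $[-2,0]$ if $k$ is a trigger.
\end{lemm}

\begin{proof}
At initialization $\alpha$ and $\hat y$ are uniform, so
$W_V(1)=\eta_V\hat\E_V[(e_o-\mathbf 1/N)\bar x^\top]$, where $\mathbf 1$ is the
all-ones vector. The term with $\mathbf 1/N$ is a row shift, and we drop it.
By \eqref{eq:conc}, it remains to compute $\E[e_o\bar x^\top]$.

Write $\bar x=b_o/T+r$, where $b_o/T$ is the contribution of the token
$z_{\ell+2}=o$ through $x_{\ell+2}$ and $x_{\ell+3}$. The pair $(T,r)$ is
independent of $o$. Hence row $k$ of $\E[e_o\bar x^\top]$ is
$(\mu b_k+\E r)^\top/n$ for ordinary $k$, and zero for a trigger. Subtracting
$\E r^\top/n$ from every row leaves $(\mu/n)V$, where the trigger rows of $V$
are $-\E r^\top/\mu$. Finally, $r\ge0$, its position and trigger coordinates
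are at most $2/T$, and its ordinary coordinates have mean at most $1/n\le\mu$.
\end{proof}

We work with this shifted $W_V(1)$ below.

\subsection{Key-Query Matrix}

\begin{lemm}\label{lem:KQ}
$W_{KQ}(1)=\eta_{KQ}\gamma\,\big(
\E\big[\tfrac1T(x_{\ell+2}+x_{\ell+3}-2\bar x)\,x_T^\top\big]
+O_\infty(\eps)\big)$.
\end{lemm}

\begin{proof}
At $W_{KQ}=0$, the gradient of $\alpha_j$ is $\frac1T(x_j-\bar x)x_T^\top$. By
the chain rule,
\[
W_{KQ}(1)=\eta_{KQ}\gamma\,\hat\E_{KQ}[G(g)],\qquad
g_j=\gamma^{-1}(e_o-\hat y)^\top W_V(1)\,x_j,\qquad
\hat y=\SM(W_V(1)\bar x).
\]
By Lemma~\ref{lem:V} and $\gamma\lesssim1$, the logits are $O(1)$, so
$\|\hat y\|_\infty=O(1/N)$. Also $\|Vx_j\|_1\le2+6K$ and
$\|e_o-\hat y\|_1\le2$. Since $K/N\le\eps$, every training input satisfies
\[
g_j=e_o^\top Vx_j-\hat y^\top Vx_j+O(\eps)=c_j+O(\eps).
\]
Now \eqref{eq:G} and \eqref{eq:conc} give
$\hat\E_{KQ}[G(g)]=\E[G(c)]+O_\infty(\eps)$.

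Let $d_j=\ind(j-\ell\in\{2,3\})$. Then $c_j-d_j$ counts the irrelevant tokens
among $z_j,z_{j-1}$ that equal $o$, so $\E[\,|c_j-d_j|\mid\ell\,]\le2/n$. By
\eqref{eq:G}, $\E[G(c)]=\E[G(d)]+O_\infty(1/N)$, and
$G(d)=\frac1T(x_{\ell+2}+x_{\ell+3}-2\bar x)x_T^\top$.
\end{proof}

\subsection{Attention Scores and Algorithm Selection}

Fix a test input $z^*$ with layout $(\ell_1,\ell_2)$, length $T^*$, embeddings
$x_t^*$, trigger $w^*$, and label $o^*$ at position $a=\ell_1+2$. From now on
$s_t$, $\alpha_t$ and $f$ refer to the trained model on this input. Let $\E_\pi$
average over $\ell\sim\pi$ and an independent uniform trigger $w$, with
$T=2\ell+3$. Put $I=\ind(T=T^*)$ and $J=\ind(w=w^*)$, and for $t\in[T^*]$ let
\begin{equation}\label{eq:A}
\begin{aligned}
A_t&=\ind(t-\ell\in\{2,3\})+\Big(1-\frac2T\Big)J\,\ind(t=a)
-\frac2T\,\ind(t\le T)-\frac4T\,\ind(z_t^*=w),\\
\sigma_t&=\E_\pi[(I+J)A_t].
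\end{aligned}
\end{equation}

\begin{lemm}\label{lem:score}
We have $s_t=\lambda\,(\sigma_t+o(1/K))$, where
$\lambda=\eta_{KQ}\gamma\mu=\omega(K\log N)$. Consequently, for fixed
$\delta>0$, if $\sigma_{t'}-\sigma_t\ge\delta/K$ for some $t'\in[T^*]$, then
$\alpha_t\le N^{-\omega(1)}$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lem:KQ},
\[
\frac{s_t}{\eta_{KQ}\gamma}
=\E\Big[\frac1T\,\langle x_{\ell+2}+x_{\ell+3}-2\bar x,\,x_t^*\rangle\,
\langle x_T,\,x^*_{T^*}\rangle\Big]+O(\eps).
\]
Set the ordinary-token coordinates of all training embeddings to zero. Given
$\ell$, an ordinary training token equals a fixed test token with probability
at most $1/n$. So each of the two inner products changes by at most $8/n$ in
mean absolute value. Both are at most $6$ in absolute value before and after
the change, so the expectation changes by $O(1/N)$. The two training vectors
have become
\begin{equation}\label{eq:vectors}
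\Big(p_{\ell+2}+p_{\ell+3}-\frac2T\sum_{j\le T}p_j,\ \ -\frac4Te_w,\ \
\Big(1-\frac2T\Big)e_w\Big)
\qquad\text{and}\qquad(p_T,\ e_w,\ 0),
\end{equation}
and the inner products have become $A_t$ and $I+J$. For functions of
$(\ell,w)$ we have $\E[\frac1T(\cdot)]=\mu\,\E_\pi[\cdot]$. Hence
$s_t=\lambda(\sigma_t+O(\eps/\mu))$, and $\eps/\mu=o(1/K)$ by \eqref{eq:eps}.
The learning rates give
\[
\lambda=\eta_V\eta_{KQ}\,\mu^2/n\gtrsim(N\mu/K^2)^2\,K\log N=\omega(K\log N).
\]
The last claim follows from
$\alpha_t\le e^{s_t-s_{t'}}\le e^{-\lambda\delta/(2K)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemma~\ref{lem:V}, the logits satisfy $f_k/\gamma=v_k+O(\eps)$, where
$v_k\le0$ for a trigger $k$ and
\[
v_k=\sum_{t=1}^{T^*}\alpha_t\big(\ind(z_t^*=k)+\ind(z_{t-1}^*=k)\big)
\qquad\text{for ordinary }k .
\]

\emph{(a) Induction head.} Take any test input and any $t\ne a$. The token
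$z_a^*$ is ordinary, and $\ind(a\le T)-\ind(t\le T)\le1-I$ because $t\le T^*$.
So \eqref{eq:A} gives
\[
A_a-A_t\ge\Big(1-\frac2T\Big)J-\frac2T(1-I)-\ind(t-\ell\in\{2,3\}).
\]
Multiply by $I+J$, and use $(I+J)J\ge J$ and $(I+J)(1-I)\le J$. Since every
atom of $\pi$ is at most $\rho$,
\[
\sigma_a-\sigma_t
\ge\E_\pi\Big[\Big(1-\frac4T\Big)J-I-J\,\ind(t-\ell\in\{2,3\})\Big]
\ge\frac{1-4/T_{\min}}K-\rho-\frac{2\rho}K\ge\frac\delta K .
\]
By Lemma~\ref{lem:score}, $\alpha_a\ge1-LN^{-\omega(1)}=1-o(1)$. The only
ordinary token among $z_a^*,z_{a-1}^*$ is $o^*$. Thus $v_{o^*}\ge1-o(1)$, while
$v_k\le2(1-\alpha_a)=o(1)$ for all $k\ne o^*$. As $\eps=o(1)$, the model
predicts $o^*$.

\emph{(b) Positional shortcut.} Choose $\ell^*$ with $\pi_{\ell^*}=\rho$, and
take the layout $(1,2\ell^*-1)$. Then $T^*=2\ell^*+3$, $a=3$ and
$I=\ind(\ell=\ell^*)$. The middle position $m=\ell^*+2$ holds an ordinary
token, so $A_m\ge I-2/T$. For $t\in\{3,4\}$ we have $A_t\le J-2/T$, because
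$\ell\ge4$. Therefore
\[
\sigma_m-\sigma_t\ge\E_\pi[(I+J)(I-J)]=\E_\pi[I-J]=\rho-\frac1K\ge\frac\delta K ,
\]
and Lemma~\ref{lem:score} gives $\alpha_3+\alpha_4\le N^{-\omega(1)}\le\eps$.

From $1/K\le\rho\le1/(\mu T^*)$ we get $T^*\le K/\mu=o(N)$. So on a fraction at
least $1-T^*/n=1-o(1)$ of the inputs with this layout, no irrelevant token
equals $o^*$. On these inputs $v_{o^*}=\alpha_3+\alpha_4\le\eps$. On the other
hand, some position has $\alpha_t\ge1/T^*\ge\mu/K$, and at least one of
$z_t^*,z_{t-1}^*$ is an ordinary token $k$. Then $v_k\ge\mu/K=\omega(\eps)$, so
$f_k>f_{o^*}$ and the model fails.
\end{proof}

\begin{rema}
After multiplication by $1/T$, the first vector in \eqref{eq:vectors} has
coefficient $T^{-1}-2T^{-2}$ on $p_{\ell+2}$, $p_{\ell+3}$ and the
previous-token vector $e_w$. The statement of \cite[Lemma 11]{kawata} has
$T^{-1}$ there, because the term $-2T^{-2}$ is dropped in the last equality of
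its proof. The difference affects only constants in the thresholds.
\end{rema}

\subsection{Proof of Theorems~\ref{thm:inf} and~\ref{thm:fin}}

Since $T_{\min}\ge11$, \eqref{eq:rho} gives
$\frac8{11}R\le\rho\le\frac{11}8R$. If $R<1/(7K)$, then
\[
(K+2)\rho\le3K\rho<\frac{33}{56}<\frac7{11}-\frac1{25}
\le1-\frac4{T_{\min}}-\frac1{25}.
\]
If $R>3/(2K)$, then $K\rho>\frac{12}{11}>1+\frac1{25}$. Both theorems follow
from Proposition~\ref{prop} with $\delta=1/25$. \qed

\end{document}
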